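\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\Ev}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{Sharp Concavity Forces Instability in Non-convex Regularized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Sharp concave regularizers, such as the $\ell_0$-norm and the $\ell_q$-norms, keep the non-zero components of an estimate away from zero. This gap lets them work under weaker conditions than the $\ell_1$-norm. We prove that it also makes them unstable. For Gaussian designs with dimension proportional to the sampling size $n$, and for any positive noise level, deleting one observation moves the global solution, with probability bounded below, by a distance comparable to its whole estimation error. For best subset selection, a constant fraction of the features enter or leave the model. With probability close to one there is a solution at a distance of the same order whose objective value is within $O(1)$ of the minimum, although the minimum has order $n$. We also prove that the replica symmetric formula fails for these regularizers. All three results follow from a scalar criterion for general concave regularizers.
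\end{abstract}
\end{frontmatter}

\section{Introduction}

Non-convex regularizers are used in sparse regression because they approximate the $\ell_0$-norm better than the $\ell_1$-norm does. Pan and Zhang \cite{PZ} identified a property behind this advantage, called \emph{sharp concavity}. It gives every global solution a \emph{zero gap}: no component is small without being zero. The gap yields error bounds under sparse eigenvalue conditions close to those of $\ell_0$-regularization. This suggests making the regularizer as sharply concave as possible.

An older argument points the other way. Breiman \cite{Breiman} observed in simulations that a small change in the data can greatly change the best subset. For this reason Fan and Li \cite{FanLi} required the thresholding rule to be continuous, which excludes a zero gap. However, discontinuity only says that the solution sometimes jumps. It says nothing about the size or the probability of a jump. The known incompatibility of sparsity and uniform stability \cite{XCM} concerns worst-case data and applies to the LASSO as well. This paper shows that on Gaussian data the jumps caused by a single observation have the largest possible order and constant probability.

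The question is tied to the exact asymptotics of regularized regression. The replica method predicts that the solution behaves like a scalar thresholding rule applied to the true parameter plus Gaussian noise. Under the assumption of replica symmetry, this prediction has been used to analyze $\ell_0$- and $\ell_q$-regularization \cite{RFG,Zheng}. It is a theorem for the LASSO \cite{BM}. Vilucchio et al.\ \cite{Vil} proved the replica formula for non-convex problems whose thresholding rule is Lipschitz and which satisfy the \emph{replicon condition} of de Almeida and Thouless \cite{AT}. Non-rigorous calculations indicate that the formula fails without this condition \cite{KWT,BMS,SX}.

For the Sherrington--Kirkpatrick model, the corresponding failure was proved by Toninelli \cite{Ton}. His proof uses an interpolation bound based on a convexity that the min-max form of least squares lacks. Distant near-optimal points are known for various Gaussian fields \cite{Chat,DEZ}, with a tolerance that is small relative to the optimum. Our tolerance is a constant. Macroscopic jumps under microscopic perturbations were predicted for spin glasses in \cite{LMW}.

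Our contributions are the following.
\begin{itemize}
\item For sharp concave regularizers, one observation changes the global solution by the order of its estimation error, with constant probability (Theorems \ref{thm:sharp} and \ref{thm:one}). For the $\ell_0$-norm, it changes the status of a constant fraction of the features (Corollary \ref{cor:supp}).
\item With probability close to one, there is a distant solution whose objective value exceeds the minimum by only $O(1)$ (Theorem \ref{thm:tie}).
\item A solution of the replica equations gives the correct minimum, among vectors with the predicted error, if and only if it satisfies the replicon condition (Theorem \ref{thm:rs}). For sharp concave regularizers it never does.
\end{itemize}

The proofs use Gordon's inequality \cite{Gordon,TOH}, its exponential form due to Stojnic \cite{Stojnic}, Bolthausen's iterative conditioning \cite{Bolt}, and the removal of one row or column as in \cite{ElK}. There are two new steps. One shows that Gordon's bound is not attained when the replicon condition fails. The other shows, without convexity, that it is attained when the $O(1)$-optimal solutions are close together.

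\textbf{Denotation.} $\|\cdot\|$ is the Euclidean or operator norm, and $x_j$ is the $j$-th column of $X$. We write w.h.p.\ for ``with probability tending to one''. $O_P(1)$ denotes a tight sequence and $o_P(1)$ a sequence tending to zero in probability. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

\section{Preliminaries}

Let $y=X\theta^*+e$. The matrix $X\in\mathbb R^{n\times p}$ has i.i.d.\ $\mathcal N(0,1/n)$ entries, and $e\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma>0$. The components of $\theta^*$ are i.i.d.\ copies of a variable $\Theta$ with $\E\Theta^2<\infty$. These three objects are independent, and $p/n\to\alpha\in(0,\infty)$. A \emph{global solution} $\hat\theta$ is a minimizer of
\[
\F(\theta)=\tfrac12\|y-X\theta\|^2+\mathcal R(\theta),\qquad \mathcal R(\theta)=\sum_{j=1}^p r(|\theta_j|).
\]
This is the problem of \cite{PZ}, with the factor $1/n$ absorbed into $X$ and $y$. Throughout, the basis function $r$ does not depend on $n$ and satisfies two assumptions.
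\begin{enumerate}
\item $r:[0,\infty)\to[0,\infty)$ is concave and non-decreasing, and $r(0)=0$. A jump at zero is allowed.
\item At least one of the following holds:
\begin{equation}\label{eq:nd}
\alpha<1\qquad\text{or}\qquad \sigma^2/2+\alpha\,\E r(|\Theta|)<\sup_u r(u).
\end{equation}
\end{enumerate}
The second assumption prevents the solution from interpolating the data. It is automatic when $r$ is unbounded.

\begin{definition}[Sharp Concavity \cite{PZ}]
The function $r$ is $\xi$-sharp concave over $(0,u_0)$ if $r(u)>u\dot r(u-)+\xi u^2/2$ for all $u\in(0,u_0)$. We call $r$ sharp concave if this holds with $\xi=1$ for some $u_0>0$.
\end{definition}

The value $\xi=1$ is the limit of the squared column norms. Table \ref{tab} gives examples.

\begin{table}[h]
\centering\small
\caption{Sharp concave regularizers. The parameter $\lambda>0$ is arbitrary.}\label{tab}
\begin{tabular}{lll}
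\hline
Name & Basis function & Sharp concave for\\ \hline
$\ell_0$-norm & $\lambda 1_{\{u\ne0\}}$ & all $\lambda$\\
$\ell_q$-norm & $\lambda u^q$ & $0<q<1$\\
Log-sum penalty & $\lambda^2\log(1+u/(\lambda\gamma))$ & $\gamma<1$\\
Minimax concave penalty (MCP) & $\lambda\int_0^u(1-x/(\lambda\gamma))_+dx$ & $\gamma<1$\\
Geman penalty & $\lambda^2u/(\lambda\gamma+u)$ & $\gamma<\sqrt2$\\ \hline
\end{tabular}
\end{table}

We next describe the replica prediction. For $a,b>0$ let
\begin{equation}\label{eq:scalar}
m(z,\vartheta)=\min_u\{au^2/2-bzu+r(|\vartheta+u|)\},
\end{equation}
and let $\eta(z,\vartheta)$ be a minimizer. Thus $\eta(z,\vartheta)=T_a(\vartheta+bz/a)-\vartheta$, where the \emph{thresholding rule} $T_a(x)$ minimizes $a(u-x)^2/2+r(|u|)$ over $u$. The minimizer is non-decreasing in $z$, and it is unique except for countably many $z$. Concavity gives
\begin{equation}\label{eq:sub}
\big|r(|u+h|)-r(|u|)\big|\le r(|h|)\le r(1)(1+|h|),
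\end{equation}
so $|\eta-bz/a|$ is bounded uniformly in $(z,\vartheta)$.

Let $Z,Z_q$ be standard Gaussian variables with correlation $q\in[0,1]$, independent of $\Theta$. Write $\eta=\eta(Z,\Theta)$ and $\eta_q=\eta(Z_q,\Theta)$, and define
\[
M(a,b)=\E m(Z,\Theta),\qquad t=\sqrt{\sigma^2+\alpha\E\eta^2},\qquad
\Psi(q)=\frac{\sigma^2+\alpha\E[\eta\eta_q]}{t^2}.
\]
By the Hermite expansion, $\Psi$ is a power series with non-negative coefficients. It is convex and strictly increasing, with $\Psi(0)>0$ and $\Psi(1)=1$. Its slope at one is
\[
\Lambda(a,b)=\lim_{q\uparrow1}\frac{\alpha\E(\eta-\eta_q)^2}{2t^2(1-q)}\in(0,\infty].
\]

\begin{definition}[Replica Point]
A pair $a,b>0$ is a replica point if
\begin{equation}\label{eq:rs}
b=at,\qquad b=t-\alpha\E[Z\eta].
\end{equation}
It is stable if $\Lambda(a,b)\le1$.
\end{definition}

When $T_a$ is Lipschitz, a replica point has $a=1-\alpha\E T_a'(\Theta+tZ)$, and stability is the replicon condition $\alpha\E[T_a'(\Theta+tZ)^2]\le1$. The replica symmetric prediction is that, for some replica point,
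\begin{equation}\label{eq:pred}
\frac{\|\hat\theta-\theta^*\|^2}{n}\to t^2-\sigma^2,\qquad
\frac{\F(\hat\theta)}n\to f:=\frac{b^2}2+\alpha\E r(|\Theta+\eta|).
\end{equation}

\begin{theorem}\label{thm:sharp}
If $T_a$ is discontinuous for every $a\in(0,1)$, there is no stable replica point. This is the case for every sharp concave $r$.
\end{theorem}

\section{Instability of Global Solutions}

Draw one more row $x_+\sim\mathcal N(0,I_p/n)$ and noise $e_+\sim\mathcal N(0,\sigma^2)$, and put $y_+=x_+^T\theta^*+e_+$. Let $\hat\theta^+$ minimize $\F(\theta)+(y_+-x_+^T\theta)^2/2$.

\begin{theorem}[Effect of One Observation]\label{thm:one}
Suppose there is no stable replica point. Then there is $c>0$ such that, for all large $n$,
\[
\PP\big(\|\hat\theta^+-v\|^2\ge cn\big)\ge c
\]
for every random vector $v$ such that $(v,X,e,\theta^*)$ is independent of $(x_+,e_+)$.
\end{theorem}

The choice $v=\hat\theta$ corresponds to deleting the last observation. Replacing it by an independent copy is covered too. The order $n$ cannot be increased, since $\|\hat\theta-\theta^*\|^2$ and $\|\hat\theta^+-\theta^*\|^2$ are at most $Cn$ w.h.p.\ (Lemma \ref{lem:apriori}).

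\begin{corollary}[Feature Selection]\label{cor:supp}
Let $r(u)=\lambda1_{\{u\ne0\}}$. There is $c>0$ such that, for all large $n$, with probability at least $c$ the supports of $\hat\theta$ and $\hat\theta^+$ differ in at least $cp$ indices.
\end{corollary}

\textbf{Example for Corollary \ref{cor:supp}.} Best subset selection by Mallows' $C_p$, or by AIC with known variance, has $\lambda=\sigma^2$. Eqn.~(\ref{eq:nd}) then holds if $\alpha<1$ or $\alpha\PP(\Theta\ne0)<1/2$. In either case, the expected number of observations whose individual deletion changes $cp$ features is at least $cn$.

\section{Discussion on Theorem \ref{thm:one}}

\subsection{Comparison with weakly concave regularizers}

Suppose $\alpha<1$ and $r(|u|)+\kappa u^2/2$ is convex for some $\kappa<(1-\sqrt\alpha)^2$. This includes the $\ell_1$-norm and MCP with large $\gamma$. Then $\F$ is strongly convex w.h.p. Since $\F(\hat\theta^+)\le\F(\hat\theta)+(y_+-x_+^T\hat\theta)^2/2$, we get $\|\hat\theta^+-\hat\theta\|^2=O_P(1)$. Sharp concavity raises this quantity from order one to order $n$, however small $\alpha$ is.

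\subsection{Non-sharp concave regularizers}

The truncated $\ell_1$-norm has a concave kink, and $T_a$ never takes the value at which the kink lies. So $T_a$ is discontinuous and Theorem \ref{thm:one} applies.

Continuity of $T_1$, the requirement of \cite{FanLi}, does not ensure stability. MCP has a continuous $T_a$ exactly when $a\gamma>1$. In that case $T_a$ has slope one outside $[-\lambda\gamma,\lambda\gamma]$. As $t\ge\sigma$, a stable replica point must satisfy
\[
1-1/\gamma>1-a=\alpha\E T_a'(\Theta+tZ)\ge\alpha\PP(\sigma|Z|>\lambda\gamma).
\]
This is impossible for $\gamma$ in some interval $[1,\gamma_0]$ with $\gamma_0>1$. Under Eqn.~(\ref{eq:nd}), Theorem \ref{thm:one} applies to these $\gamma$.

\subsection{Stabilization by averaging}

Take $N=n+2$ observations. Let $\hat\theta^{(i)}$ be the global solution without observation $i$, and let $\bar\theta$ be the average of these $N$ vectors. Then
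\[
\frac1N\sum_i\|\hat\theta^{(i)}-\theta^*\|^2-\|\bar\theta-\theta^*\|^2
=\frac1{2N^2}\sum_{i,i'}\|\hat\theta^{(i)}-\hat\theta^{(i')}\|^2 .
\]
By Theorem \ref{thm:one} with $v=\hat\theta^{(i')}$, the right side has expectation at least $cn$. Breiman \cite{Breiman} proposed averaging over perturbed data. Here even leave-one-out perturbations give a gain of the same order as the error.

\subsection{Relation to sparse eigenvalue conditions}

Our results do not contradict the error bounds of \cite{PZ}. Those bounds assume null consistency, which for a sharp concave $r$ requires a regularization level that diverges in our scaling. We keep $r$ fixed, so that the threshold is comparable to the noise in one component. Our constants depend on $(r,\Theta,\sigma,\alpha)$. They come from compactness arguments and are not explicit.

\section{Approximate Global Solutions}

For any objective $\F'$, let $\A_K(\F')=\{\theta:\F'(\theta)\le\inf\F'+K\}$. Theorem \ref{thm:one} is deduced from the following result.

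\begin{theorem}[Distant Approximate Global Solutions]\label{thm:tie}
Suppose there is no stable replica point. For every $\varepsilon>0$ there are $K,d>0$ such that, for all large $n$, with probability at least $1-\varepsilon$ some $\tilde\theta\in\A_K(\F)$ satisfies $\|\tilde\theta-\hat\theta\|\ge d\sqrt n$.
\end{theorem}

The next theorem shows that $\Lambda=1$ is the exact boundary among vectors with the predicted error. Put $\tau_\theta=(\sigma^2+\|\theta-\theta^*\|^2/n)^{1/2}$.

\begin{theorem}[Validity of the Replica Formula]\label{thm:rs}
Let $(a,b)$ be a replica point, and let
$\mathcal N_\varepsilon=\{\theta:|\tau_\theta-t|\le\varepsilon,\ \F(\theta)\le n(f+\varepsilon)\}$.
\begin{enumerate}
\item If $\Lambda(a,b)>1$, there is $\varepsilon>0$ such that $\mathcal N_\varepsilon$ is empty w.h.p.
\item If $\Lambda(a,b)\le1$, then for each $\varepsilon>0$, w.h.p.\ $\mathcal N_\varepsilon$ is non-empty and $\F\ge n(f-a\varepsilon^2)$ on it. For each $d>0$ there is $\varepsilon>0$ such that its diameter is at most $d\sqrt n$ w.h.p.
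\end{enumerate}
\end{theorem}

Hence, for a sharp concave regularizer, the two limits in Eqn.~(\ref{eq:pred}) cannot both hold, for $\hat\theta$ or for any other estimator. Part 2 is close to the result of \cite{Vil} and is included to show that part 1 is sharp. It does not assert that the global solution lies in $\mathcal N_\varepsilon$.

\section{Conclusion}

The zero gap that relaxes the estimation conditions of non-convex regularized regression also makes its solution depend macroscopically on single observations, once the dimension is proportional to the sampling size. A regularizer can avoid this only if its replica equations have a stable solution. This is a scalar condition and can be checked when the regularizer is designed.

\section{Technical Proofs}

For $\theta\in\mathbb R^p$ write $\Delta=\theta-\theta^*$ and $w=(\sigma\sqrt n,\Delta)\in\mathbb R^{p+1}$, with coordinates numbered from $0$. We identify $\theta$ with $w$. The matrix $G=[e/\sigma,-\sqrt nX]$ is standard Gaussian and independent of $\theta^*$. We have
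\[
e_\theta:=y-X\theta=Gw/\sqrt n,\qquad
\beta_\theta:=\|e_\theta\|/\sqrt n=\|Gw\|/n,\qquad \tau_\theta=\|w\|/\sqrt n .
\]
All points are selected measurably. When a minimizer does not exist, we set it to zero. We use freely that, w.h.p., $\|X\|\le C$, $\|e\|+\|\theta^*\|\le C\sqrt n$ and $\F(\theta^*)\le Cn$.

We start with three lemmas. The first is Gordon's inequality \cite{Gordon,TOH}. It extends from finite families to general ones by taking a countable dense subfamily.

\begin{lemma}\label{lem:gordon}
Let $(v_i,f_i)$ be a family of vectors and real numbers, with the $v_i$ bounded. Let the matrix $G$, the vectors $g,h$ and the scalar $z$ be independent and standard Gaussian, where $h$ has one entry for each row of $G$. Then
$\inf_i\{\|Gv_i\|+z\|v_i\|+f_i\}$ stochastically dominates $\inf_i\{\|h\|\|v_i\|-\ip g{v_i}+f_i\}$.
\end{lemma}

\begin{lemma}\label{lem:apriori}
Let the number of observations be $n-1$, $n$ or $n+1$.
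\begin{enumerate}
\item For each $\delta>0$ there is $c>0$ such that, w.h.p., $\|Xv\|\ge c\|v\|$ and $\|y-Xv\|\ge c\sqrt n$ for all $v$ with $\|v\|_0\le(1-\delta)n$.
\item There are $c,C>0$ such that, w.h.p., $\tau_\theta\le C$ whenever $\F(\theta)\le\F(\theta^*)+cn$, and global solutions exist and have $\beta_\theta\ge c$.
\end{enumerate}
\end{lemma}

\textbf{Proof.} 1. There are at most $2^p$ supports. The unit vectors on a given support have an $\varepsilon$-net of size at most $(3/\varepsilon)^{(1-\delta)n}$. A fixed unit vector has $\|Xv\|\le C\varepsilon$ with probability at most $(C'\varepsilon)^{n-1}$. For small $\varepsilon$, a union bound and $\|X\|\le C$ give the first claim. Given $X$ and $\theta^*$, the vector $y$ is within $\varepsilon\sqrt n$ of a fixed subspace of dimension at most $(1-\delta)n$ with probability at most $(C\varepsilon)^{\delta n/2}$. Another union bound gives the second claim.

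2. If $\alpha<1$, part 1 applies to all vectors and gives the bounds. Otherwise $\F(\theta^*)/n\to f_0<\sup r$ in probability. If $r(0+)>f_0$, put $u_1=0$. If not, choose $u_1>0$ with $f_0<r(u_1)<\sup r$, so that $\dot r(u_1+)>0$. For small $c$ and $\delta$, every $\theta$ in the stated sublevel set has at most $(1-2\delta)n$ components larger than $u_1$ in magnitude. The other components have norm at most $u_1\sqrt p$, and $\|X\theta\|\le C\sqrt n$. Part 1 then bounds the norm of the large components. Since $\F$ is lower semicontinuous, minimizers exist.

If $0<|\hat\theta_j|\le u_1$, optimality gives $|x_j^Te_{\hat\theta}|\ge\dot r(u_1+)$. So there are at most $C\|e_{\hat\theta}\|^2$ such indices. Either this number exceeds $\delta n$, or $\|\hat\theta\|_0\le(1-\delta)n$ and part 1 applies. In both cases $\beta_{\hat\theta}\ge c$. $\blacksquare$

\medskip
The third lemma determines when Gordon's bound is attained. Define
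\begin{equation}\label{eq:G}
\mathcal G_{a,b}(\theta)=b(\beta_\theta-\tau_\theta)+\frac a2(\tau_\theta^2-\sigma^2)+\frac{\mathcal R(\theta)}n-\alpha M(a,b).
\end{equation}

\begin{lemma}\label{lem:strict}
Fix $a,b>0$ and $C_0>\sigma$, and let $\mathcal B=\{\theta:\tau_\theta\le C_0\}$.
\begin{enumerate}
\item $\inf_{\mathcal B}\mathcal G_{a,b}\ge-o_P(1)$.
\item If $\Lambda(a,b)>1$, there is $c>0$ such that $\inf_{\mathcal B}\mathcal G_{a,b}\ge c$ w.h.p.
\item If $\Lambda(a,b)\le1$ and $d>0$, there is $c>0$ such that, w.h.p., $\{\theta\in\mathcal B:\mathcal G_{a,b}(\theta)\le c\}$ has diameter at most $d\sqrt n$.
\item If $(a,b)$ is a stable replica point and $\varepsilon>0$, then $\mathcal N_\varepsilon$ is non-empty w.h.p.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:strict}}

Let $\phi(w)=\{a\|\Delta\|^2/2+\mathcal R(\theta)-n\alpha M\}/b$, so that
\[
n\mathcal G_{a,b}/b=\|Gw\|-\sqrt n\|w\|+\phi(w).
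\]

\textbf{Step 1: the linear problem.} For a standard Gaussian $g\in\mathbb R^{p+1}$, the function $L_g(w)=\phi(w)-\ip gw$ is minimized by the vector $w(g)$ with $\Delta_j=\eta(g_j,\theta_j^*)$. The law of large numbers gives $\min L_g=o_P(n)$. Together with Lemma \ref{lem:gordon}, this proves part 1.

Moreover, for each $d>0$ there is $c>0$ such that, w.h.p.,
\begin{equation}\label{eq:sep}
\|w-w(g)\|\ge d\sqrt n\quad\Longrightarrow\quad L_g(w)\ge cn .
\end{equation}
To see this, let $\mathrm{ex}(u)$ be the excess of the objective in Eqn.~(\ref{eq:scalar}) over its minimum, and put $D_\delta=\sup_u\{(u-\eta)^2-\mathrm{ex}(u)/\delta\}$. By Eqn.~(\ref{eq:sub}), $D_\delta$ is uniformly bounded for small $\delta$. It decreases to zero as $\delta\downarrow0$ whenever the minimizer is unique, so $\E D_\delta\to0$. Summing over components gives
\[
\|w-w(g)\|^2\le b\{L_g(w)-\min L_g\}/\delta+p\,\E D_\delta+o_P(n),
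\]
and Eqn.~(\ref{eq:sep}) follows.

\textbf{Step 2: exposing $k$ rows.} Let $q_0=0$ and $q_l=\Psi(q_{l-1})$. This sequence increases strictly to the smallest fixed point $q_*$ of $\Psi$. Fix $k$, and define a unit vector $\nu\in\mathbb R^{k+1}$ by
\[
\nu_l=\sqrt{q_l-q_{l-1}}\quad(l\le k),\qquad \nu_{k+1}=\bar\nu=\sqrt{1-q_k}.
\]
Let $g_1,\dots,g_{k+1}$ be independent standard Gaussian vectors. For a unit vector $\kappa$ put $g^\kappa=\sum_l\kappa_lg_l$. Define $\mu_0=0$ and
\[
\mu_l=\E[w(g^\nu)\mid\theta^*,g_1,\dots,g_{l-1}],\qquad 1\le l\le k.
\]
By the law of large numbers, for $l\le l'$ both $\ip{\mu_l}{\mu_{l'}}/n$ and $\ip{\mu_l}{w(g^\nu)}/n$ tend to $t^2\Psi(q_{l-1})=t^2q_l$. Let $v_1,\dots,v_k$ be the Gram--Schmidt orthonormalization of $\mu_1,\dots,\mu_k$, completed by a fixed rule in degenerate cases. Then $v_l$ depends only on $\theta^*,g_1,\dots,g_{l-1}$, and
\begin{equation}\label{eq:v}
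\big\|v_l-(\mu_l-\mu_{l-1})/(t\nu_l\sqrt n)\big\|=o_P(1).
\end{equation}
Let $P_l$ be the projection orthogonal to $v_1,\dots,v_l$, with $P_0=I$. Jointly with $\theta^*$, the process $\|Gw\|^2$ has the same law as
\begin{equation}\label{eq:rep}
\sum_{l=1}^k\big(\chi_l\ip{v_l}w-\ip{g_l}{P_lw}\big)^2+\|\tilde GP_kw\|^2 .
\end{equation}
Here $\chi_l$ is a chi variable with $n-l+1$ degrees of freedom, and $\tilde G$ is a standard Gaussian matrix with $n-k$ rows. They are independent of each other, of $\theta^*$ and of the $g_l$. Indeed, let $G'$ be the fresh Gaussian matrix left after $l-1$ steps. Then $G'P_{l-1}=G'v_lv_l^T+G'P_l$, and the two terms are conditionally independent. Rotate the rows so that $G'v_l$ points along the first axis. The first row gives the $l$-th square in Eqn.~(\ref{eq:rep}), and the other rows are a fresh Gaussian matrix times $P_l$. We work with this representation from now on.

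Define $s(w)\in\mathbb R^{k+1}$ by $s_l=\ip{v_l}w/\sqrt n$ for $l\le k$ and $s_{k+1}=\|P_kw\|/\sqrt n$. Then $\|s(w)\|=\tau_\theta\in[\sigma,C_0]$ on $\mathcal B$. Since $\ip{g_l}{v_i}=O_P(1)$ for $i\le l$, the $l$-th bracket in Eqn.~(\ref{eq:rep}) is $ns_l-\ip{g_l}w+o_P(n)$, uniformly on $\mathcal B$.

The \emph{cell} with centre $\bar s$ and radius $\varepsilon$ is $\{w\in\mathcal B:\|s(w)-\bar s\|<\varepsilon\}$. Centres range over the compact set $\{\sigma\le\|\bar s\|\le C_0,\ \bar s_{k+1}\ge0\}$. With $\kappa=\bar s/\|\bar s\|$, the Cauchy--Schwarz inequality gives, uniformly on the cell,
\begin{equation}\label{eq:cell}
\begin{split}
n\mathcal G_{a,b}/b\ge{}&\phi(w)-\sum_{l\le k}\kappa_l\ip{g_l}w\\
&+\kappa_{k+1}\big(\|\tilde GP_kw\|-\sqrt n\|P_kw\|\big)-2\varepsilon n-o_P(n).
\end{split}
\end{equation}
Call $\bar s$ \emph{excluded} if, for some $\varepsilon,c>0$, w.h.p.\ $\mathcal G_{a,b}\ge c$ on its cell.

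\textbf{Step 3: every $\bar s\ne t\nu$ is excluded.} By Eqn.~(\ref{eq:v}) and the law of large numbers, $s(w(g^\kappa))$ converges in probability to a deterministic vector $S(\kappa)$. We have $\|S(\kappa)\|=t$ and $S(\nu)=t\nu$. For $l\le k$, $S_l(\kappa)$ depends only on $\kappa_1,\dots,\kappa_{l-1}$, because the law of $g^\kappa$ given $g_1,\dots,g_{l-1}$ does. If $S(\kappa)=\bar s$, then $\kappa=S(\kappa)/t$, and induction on $l$ gives $\kappa=\nu$ and $\bar s=t\nu$.

So $\bar s\ne t\nu$ implies $S(\kappa)\ne\bar s$. For small $\varepsilon$, the cell is then w.h.p.\ at distance at least $\sqrt n\|S(\kappa)-\bar s\|/2$ from $w(g^\kappa)$. By Eqn.~(\ref{eq:sep}), $L_{g^\kappa}\ge cn$ on the cell, with $c$ independent of $\varepsilon$. Condition on $\mathcal E=(\theta^*,g_1,\dots,g_k)$ and apply Lemma \ref{lem:gordon} to $\tilde G$, with $g=g_{k+1}$. It replaces the right side of Eqn.~(\ref{eq:cell}) by $L_{g^\kappa}(w)-2\varepsilon n-o_P(n)$. Hence $\bar s$ is excluded.

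\textbf{Step 4: if $\Lambda>1$, then $t\nu$ is excluded for large $k$.} In this case $q_*<1$ and $\Psi(q)<q$ on $(q_*,1)$. Choose $k$ such that
\[
\iota:=\int_{q_k}^1(q-\Psi(q))\,dq>0 .
\]
By Eqn.~(\ref{eq:v}), w.h.p.\ $\|P_kw-(w-\mu_k)\|\le2\varepsilon\sqrt n$ on the cell. Put $u_w=\bar\nu(w-\mu_k)$ and $N_\pm=\bar\nu(t\bar\nu\pm3\varepsilon)\sqrt n$. By Eqn.~(\ref{eq:cell}) and $\|\tilde G\|\le C\sqrt n$, w.h.p.\ $n\mathcal G_{a,b}/b\ge Y-C\varepsilon n$ on the cell, where
\[
Y=\inf_{w\in\mathcal B:\,N_-\le\|u_w\|\le N_+}\Big\{\phi(w)-\sum_{l\le k}\nu_l\ip{g_l}w+\|\tilde Gu_w\|-\sqrt{n-k}\,\|u_w\|\Big\}.
\]
Apply Lemma \ref{lem:gordon} to this family, given $\mathcal E$. The first infimum in that lemma is at most $Y+zN_-$ when $z\le0$. The second is at least $Y'-N_+(\sqrt{n-k}-\|h\|)_+$, where
\[
Y'=\min L_{g^\nu}+\bar\nu\ip{g_{k+1}}{\mu_k}.
\]
The chi-square Chernoff bound gives $\PP(\sqrt{n-k}-\|h\|\ge x)\le e^{-x^2}$ for $x\ge0$. Therefore, for $\zeta>0$,
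\begin{equation}\label{eq:lift}
\tfrac12e^{\zeta^2N_-^2/2}\,\E[e^{-\zeta Y}\mid\mathcal E]\le(1+2\zeta N_+)\,e^{\zeta^2N_+^2/4}\,\E[e^{-\zeta Y'}\mid\mathcal E].
\end{equation}

Coordinate $0$ of $g_{k+1}$ cancels in $Y'$, and $\E[Y'\mid\mathcal E]=o_P(n)$. Also $Y'-\E[Y'\mid\mathcal E]=\sum_{j=1}^p\Xi_j$, where $\Xi_j$ is
\[
m(g_j^\nu,\theta_j^*)/b+\bar\nu g_{k+1,j}\,\mu_{k,j}
\]
minus its conditional mean. The $\Xi_j$ are i.i.d., subexponential, and independent given $\mathcal E$. The derivative of $\Xi_j$ in $g_{k+1,j}$ is $\bar\nu\{\mu_{k,j}-\eta(g^\nu_j,\theta_j^*)\}$. We use the Gaussian identity $\mathrm{Var}\,\varphi(Z)=\int_0^1\E[\varphi'(Z)\varphi'(Z_q)]\,dq$, together with
\[
\alpha\E[\mu_{k,j}\,\eta(g_j^\nu,\theta_j^*)]=\alpha\E\mu_{k,j}^2=t^2q_k-\sigma^2 .
\]
They give
\[
\alpha\E\Xi_j^2=t^2\int_{q_k}^1(\Psi(q)-q_k)\,dq=t^2\big\{(1-q_k)^2/2-\iota\big\}.
\]
For small $\zeta$, the law of large numbers and Jensen's inequality yield
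\[
n^{-1}\log\E[e^{-\zeta Y'}\mid\mathcal E]\le\alpha\log\E e^{-\zeta\Xi_1}+o_P(1)\le\zeta^2\alpha\E\Xi_1^2/2+C\zeta^3+o_P(1).
\]
Since $N_\pm^2/n=t^2(1-q_k)^2+O(\varepsilon)$, Eqn.~(\ref{eq:lift}) becomes
\[
n^{-1}\log\E[e^{-\zeta Y}\mid\mathcal E]\le-\zeta^2t^2\iota/2+C\zeta^3+C\varepsilon+o_P(1).
\]
Fix a small $\zeta$. For all small $\varepsilon$, Markov's inequality gives $Y\ge\zeta t^2\iota n/4$ w.h.p. So $t\nu$ is excluded. Finitely many cells cover $\mathcal B$, and part 2 follows.

\textbf{Step 5: the case $\Lambda\le1$.} Convexity gives $\Psi(q)\ge q$. Equality at some $q<1$ would make the power series $\Psi$ the identity, contradicting $\Psi(0)>0$. Hence $q_k\to1$. By Step 3 and compactness, for each $\varepsilon>0$ there is $c>0$ such that, w.h.p., every point of $\mathcal B$ with $\mathcal G_{a,b}\le c$ has $\|s(w)-t\nu\|<\varepsilon$. Such points are within $(t\sqrt{1-q_k}+3\varepsilon)\sqrt n$ of $\mu_k$. This proves part 3.

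For part 4 take $w=w(g^\nu)$, which is independent of $\tilde G$. Then $\tau_\theta\to t$ and $\mathcal R(\theta)/n\to\alpha\E r(|\Theta+\eta|)$ in probability. By Eqn.~(\ref{eq:rs}), the $l$-th bracket in Eqn.~(\ref{eq:rep}) is $n\nu_l(t-\alpha\E[Z\eta])+o_P(n)=n\nu_lb+o_P(n)$. So $\beta_\theta^2\to q_kb^2+(1-q_k)t^2$, and it remains to take $k$ large. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:sharp}}

Since $\eta$ is non-decreasing and non-constant in $z$, we have $\E[Z\eta]>0$. So every replica point has $a<1$. Suppose $T_a$ jumps at $x_0$. As $q\uparrow1$, the points $\Theta+tZ$ and $\Theta+tZ_q$ lie on opposite sides of $x_0$ with probability at least $c\sqrt{1-q}$. By monotonicity $\E(\eta-\eta_q)^2\ge c\sqrt{1-q}$, and so $\Lambda=\infty$.

Now let $r$ be sharp concave over $(0,u_0)$. We use the zero gap argument of \cite{PZ}. If $u=T_a(x)\in(0,u_0)$, first-order optimality gives $a(x-u)\le\dot r(u-)$. Comparing $u$ with $0$ gives
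\[
r(u)\le au(x-u)+au^2/2\le u\dot r(u-)+u^2/2,
\]
which is a contradiction. So $T_a$ omits $(0,u_0)$. It is monotone and unbounded in both directions, so it jumps. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:rs}}

By Eqn.~(\ref{eq:rs}), $\alpha M=a(t^2-\sigma^2)/2-b(t-b)+\alpha\E r(|\Theta+\eta|)$. Substituting this in Eqn.~(\ref{eq:G}) gives the identity
\[
\F(\theta)/n=f+\mathcal G_{a,b}(\theta)+\tfrac12(\beta_\theta-b)^2-\tfrac a2(\tau_\theta-t)^2 .
\]
In particular $\mathcal G_{a,b}\le\varepsilon+a\varepsilon^2/2$ on $\mathcal N_\varepsilon$. All claims now follow from Lemma \ref{lem:strict}. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:tie}}

Define
\[
\omega(\F')=\inf\{d>0:\mathrm{diam}\,\A_{1/d}(\F')\le d\sqrt n\}\in[0,\infty].
\]
Suppose the conclusion fails. Then, along a subsequence, $\omega(\F)$ converges in law to a limit with an atom at zero. We construct a stable replica point.

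\textbf{Step 1: neighbouring problems.} Let $I$ and $J$ be uniform row and column indices, independent of the data. Let $\F^-$ be $\F$ with row $I$ deleted. Let $\F_u$ be the restriction of $\F$ to $\{\Delta_J=u\}$.

For $\theta\in\A_K(\F)$, changing $\theta_j$ by $\pm1$ and using Eqn.~(\ref{eq:sub}) gives
\begin{equation}\label{eq:kkt}
|x_j^Te_\theta|\le K+\|x_j\|^2/2+r(1).
\end{equation}
So changing $\theta_J$ by $O_P(1)$ raises $\F$ by $O_P(1)$. By Lemma \ref{lem:apriori}, a point of $\A_K(\F)$ selected independently of $J$ has $\Delta_J=O_P(1)$. It can therefore be moved by $O_P(1)$ into $\A_{O_P(1)}(\F_u)$. In particular $0\le\inf\F_u-\inf\F=O_P(1)$, so that $\A_K(\F_u)\subset\A_{O_P(1)}(\F)$.

Similarly, a point of $\A_K(\F^-)$ selected independently of the deleted row has residual $O_P(1)$ in that row, so it lies in $\A_{O_P(1)}(\F)$. Thus $0\le\inf\F-\inf\F^-=O_P(1)$, and $\A_K(\F)\subset\A_{O_P(1)}(\F^-)$.

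Let $\F'$ be $\F^-$, or $\F_u$ with $u$ rational. Apply these facts to two points witnessing $\omega(\F')>d$. We get
\[
\lim_{d'\downarrow0}\limsup_n\PP\big(\omega(\F)\le d',\ \omega(\F')>d\big)=0\qquad(d>0),
\]
and the same holds with $\F$ and $\F'$ exchanged. Pass to a subsequence along which all these countably many $\omega$'s converge jointly in law. Their limits vanish on the same event almost surely. Hence, if $d_n\to0$ slowly enough, the event $\Ev=\{\omega(\F)<d_n\}$ has probability bounded below, and it differs from each $\Ev(\F')=\{\omega(\F')<d_n\}$ by an event of vanishing probability.

Let $\hat e=e_{\hat\theta}$ and $\hat\Delta=\hat\theta-\theta^*$, and define
\[
A=\frac{e^T\hat e}{n\sigma^2},\qquad\beta=\beta_{\hat\theta},\qquad\tau=\tau_{\hat\theta},\qquad\rho=\frac{\mathcal R(\hat\theta)}n .
\]
W.h.p.\ these are bounded and $\beta\ge c$. On $\Ev$, the minimizer of each $\F'$ is within $o_P(\sqrt n)$ of $\hat\theta$. So the versions of $A,\beta,\tau$ computed from $\F'$ agree with the ones above up to $o_P(1)$. Pass to a subsequence along which $(A,\beta,\tau,\rho)$, conditioned on $\Ev$, converges in law. We write $\bar\E$ for expectation in the limit. In Steps 2 and 3, all $o_P(1)$ statements are on $\Ev$.

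\textbf{Step 2: one column.} Write $x=x_J$ and $V(u)=\inf\F_u-r(|\theta_J^*+u|)$. Fix rational $u$ and $h$. Let $\mathcal H_u$ be generated by $J$, $\theta^*$, the other columns, and $e-ux$. The problem $\F_u$ and its optimal residual $\hat e_u$ are $\mathcal H_u$-measurable. Gaussian regression gives
\begin{equation}\label{eq:reg}
x=-\frac{u}{n\sigma^2+u^2}(e-ux)+x',
\end{equation}
where $x'$ is centred Gaussian with covariance $(1+o(1))I_n/n$ and is independent of $\mathcal H_u$. Consequently
\[
x^T\hat e_u=-Au+\beta Z^{(u)}+o_P(1),
\]
where $Z^{(u)}$ is standard Gaussian and independent of $\mathcal H_u$. Expanding the square gives
\[
V(u+h)-V(u)=-hx^T\hat e_u+\frac{h^2}2\|x\|^2+\inf_\theta\{\F_u(\theta)-\inf\F_u-hx^T(e_\theta-\hat e_u)\}.
\]
By Step 1, the minimizer of $\F_{u+h}$ lies in $\A_{O_P(1)}(\F_u)$ once $\Delta_J$ is reset to $u$. So w.h.p.\ the infimum can be restricted to $\A_{1/d_n}(\F_u)$. On $\Ev(\F_u)$, this set has $\|e_\theta-\hat e_u\|\le Cd_n\sqrt n$.

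By Eqn.~(\ref{eq:reg}), replacing $x$ by $x'$ in the restricted infimum changes it by $o_P(1)$. The result is an $O(d_n)$-Lipschitz function of $\sqrt nx'$. By Gaussian concentration, it is within $o_P(1)$ of its mean given $\mathcal H_u$. That mean is even in $h$, because $x'$ is symmetric. Therefore
\begin{equation}\label{eq:exp}
V(u+h)-V(u)=h(Au-\beta Z^{(u)})+\psi_u(h)+o_P(1),
\end{equation}
where $\psi_u$ is even and $\mathcal H_u$-measurable.

For rational $u\ne0$, we compute $V(u)-V(0)$ in two ways. First use Eqn.~(\ref{eq:exp}) at the base point $0$. Then use it at the base point $u/2$ with $h=\pm u/2$, so that $\psi_{u/2}$ cancels. This gives
\[
V(u)-V(0)=\psi_0(u)-\beta uZ^{(0)}+o_P(1)=Au^2/2-\beta uZ^{(u/2)}+o_P(1).
\]
Let $B=\{\psi_0(u)-Au^2/2\}/(\beta u)$, with $A$ and $\beta$ computed from $\F_0$. Then $B$ is $\mathcal H_0$-measurable and $Z^{(u/2)}=Z^{(0)}-B+o_P(1)$. Apply $z\mapsto\sqrt2e^{-z^2/2}$ to both sides and integrate over $\Ev$. On the left we may replace $\Ev$ by $\Ev(\F_{u/2})$, and on the right by $\Ev(\F_0)$. Independence gives
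\[
\PP(\Ev)=\E[1_{\Ev}e^{-B^2/4}]+o(1).
\]
So $B=o_P(1)$, that is,
\begin{equation}\label{eq:quad}
V(u)-V(0)=Au^2/2-\beta Z^{(0)}u+o_P(1).
\end{equation}

The function $V(u)-u^2\|x\|^2/2$ is concave, being an infimum of affine functions. Hence Eqn.~(\ref{eq:quad}) holds uniformly on bounded intervals, and the one-sided derivatives converge uniformly as well. For all $h$,
\[
V(\hat\Delta_J+h)\le V(\hat\Delta_J)-hx^T\hat e+h^2\|x\|^2/2 .
\]
Since $\hat\Delta_J=O_P(1)$, it follows that $x^T\hat e=\beta Z^{(0)}-A\hat\Delta_J+o_P(1)$. Define
\[
Y_j=-\hat\Delta_jx_j^T\hat e-A\hat\Delta_j^2/2+r(|\hat\theta_j|).
\]
Then $Y_J=V(\hat\Delta_J)-V(0)+r(|\hat\theta_J|)+o_P(1)$. By global optimality, for each fixed $v\in\mathbb R$,
\[
Y_J\le A(v-\theta_J^*)^2/2-\beta Z^{(0)}(v-\theta_J^*)+r(|v|)+o_P(1).
\]

Pass to a joint limit that includes the tight variable $Y_J$, with limit $Y$. The pair $(Z^{(0)},\theta_J^*)$ tends to $(Z,\Theta)$, independent of $(A,\beta)$. Indeed, $Z^{(0)}$ is independent of $\mathcal H_0$, the index $J$ is independent of $(\Ev,A,\beta,\theta^*)$, and the empirical law of $\theta^*$ converges. Taking the infimum over rational $v$ gives
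\[
-\infty<Y\le\inf_u\{Au^2/2-\beta Zu+r(|\Theta+u|)\}.
\]
If $A\le0$, the right side is $-\infty$ whenever $\beta|Z|>r(1)$. So $A>0$ almost surely in the limit, and $\bar\E Y\le\bar\E M(A,\beta)$.

By Eqn.~(\ref{eq:sub}) and (\ref{eq:kkt}), on an event of high probability not involving $J$,
\[
Y_J\le C(1+|\hat\Delta_J|+|\theta_J^*|)+\max(-A,0)\,\hat\Delta_J^2/2 .
\]
Intersect this event with $\Ev$ and with the bounds of Step 1. There the first term is bounded in $L^2$, and the second tends to zero in $L^1$. So Fatou's lemma applies from above. Finally $X\hat\Delta=e-\hat e$, and thus
\[
n^{-1}\textstyle\sum_jY_j=\beta^2-A\sigma^2-A(\tau^2-\sigma^2)/2+\rho .
\]
We conclude that
\begin{equation}\label{eq:col}
\bar\E D\le0,\qquad D:=\beta^2-A\sigma^2-\frac A2(\tau^2-\sigma^2)+\rho-\alpha M(A,\beta).
\end{equation}

\textbf{Step 3: one row.} We show that, almost surely in the limit,
\begin{equation}\label{eq:row}
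A\tau\le\beta .
\end{equation}
Let $w^-$ minimize $\F^-$, with statistics $A_-,\beta_-,\tau_-$. Let $\varphi\ge0$ be continuous with compact support in $\mathbb R\times(0,\infty)^2$, and put
\[
W=1_{\Ev}\,\varphi(A,\beta,\tau),\qquad W_-=1_{\Ev(\F^-)}\,\varphi(A_-,\beta_-,\tau_-).
\]
Then $W-W_-\to0$ in probability.

Let $g$ be row $I$ of $G$. Set $\ell=\ip g{w^-}/\sqrt n$ and $e^\perp=e_I-\sigma^2\ell/\tau_-^2$. Given $\F^-$, these are independent centred Gaussians with variances $\tau_-^2$ and $\sigma^2(1-\sigma^2/\tau_-^2)$. Let
\[
U=\inf\F-\inf\F^-=\inf_w\{\F^-(w)-\inf\F^-+\ip gw^2/(2n)\}\in[0,\ell^2/2].
\]
As a function of $e_I$, $\sqrt{2U}$ is $1$-Lipschitz. So the derivative $U'$ exists almost surely and $|U'|\le|\ell|$. It equals $\hat e_I$ whenever $\F$ has a minimizer. Gaussian integration by parts in $e_I$ gives
\[
\E[W_-e^\perp U']=\E[W_-UH],\qquad H=e_Ie^\perp/\sigma^2-1+\sigma^2/\tau_-^2 .
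\]

The variable $e^\perp$ is a multiple of $\ip gv$, for a unit vector $v\perp w^-$ determined by $\F^-$. Let $\tilde U$ be $U$ with $g$ replaced by $\tilde g=g-\ip gvv$. Given $\F^-$ and $\tilde g$, the variable $H$ has mean zero. So $\E[W_-\tilde UH]=0$.

Both infima can be restricted to points of $\A_{\ell^2/2}(\F^-)$ whose residual in the respective new row is at most $|\ell|$ in magnitude. On $\Ev(\F^-)$, w.h.p.\ all such points satisfy $|\ip{g-\tilde g}w|/\sqrt n\le|\ip gv|\,d_n$. Hence $U-\tilde U=o_P(1)$. Since $|U-\tilde U|\le\ell^2/2$, we get $\E[W_-e^\perp U']\to0$. Therefore
\[
\frac{\E[W_-e_IU']}{\sigma^2}=\E\Big[W_-\frac{\ell U'}{\tau_-^2}\Big]+o(1)
\le\E\Big[W_-\Big(\frac{\beta_-\ell^2}{2\tau_-^3}+\frac{U'^2}{2\beta_-\tau_-}\Big)\Big]+o(1).
\]
All these integrands are uniformly integrable, and so is $We_I\hat e_I$. Averaging over $I$, the left side is $\E[WA]+o(1)$. The first term on the right is $\E[W\beta/(2\tau)]+o(1)$. The second is at most $\E[W\hat e_I^2/(2\beta\tau)]+o(1)$, which is also $\E[W\beta/(2\tau)]+o(1)$. Thus $\bar\E[\varphi(A,\beta,\tau)(A-\beta/\tau)]\le0$ for every $\varphi$, and Eqn.~(\ref{eq:row}) follows.

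\textbf{Step 4: equality in Gordon's bound.} In the limit, put
\[
\Gamma(a,b)=b(\beta-\tau)+\frac a2(\tau^2-\sigma^2)+\rho-\alpha M(a,b).
\]
For fixed $a,b>0$, Lemmas \ref{lem:apriori} and \ref{lem:strict} give $\Gamma(a,b)\ge c(a,b)$ almost surely. Here $c(a,b)\ge0$, and $c(a,b)>0$ when $\Lambda(a,b)>1$. Each of these inequalities defines a closed set of values of $(\beta,\tau,\rho)$. So all of them hold simultaneously on the support of the limit law, and we may substitute $(a,b)=(A,\beta)$. This gives
\[
0\le\Gamma(A,\beta)=D+\tau(A\tau-\beta).
\]
By Eqn.~(\ref{eq:col}) and (\ref{eq:row}), $\Gamma(A,\beta)=0$ and $A\tau=\beta$ almost surely. In particular $\Lambda(A,\beta)\le1$, and $(A,\beta)$ minimizes $\Gamma$.

The scalar minimizer is almost surely unique, so $\partial_aM=\E\eta^2/2$ and $\partial_bM=-\E[Z\eta]$. Setting both derivatives of $\Gamma$ to zero gives $\tau=t$ and $\beta=t-\alpha\E[Z\eta]$. So $(A,\beta)$ is a stable replica point, contrary to the hypothesis. $\blacksquare$

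\subsection{Proof of Theorem \ref{thm:one}}

Coordinate $0$ of $w-w'$ is zero, while that of $w'/\|w'\|$ is $\sigma/\tau_{\theta'}$. Hence
\begin{equation}\label{eq:angle}
\mathrm{dist}(w,\mathbb Rw')\ge(\sigma/\tau_{\theta'})\,\|w-w'\| .
\end{equation}
The residual of the new observation is $\ell(\theta)=\ip gw/\sqrt n$, with $g$ standard Gaussian. Take $K,d$ from Theorem \ref{thm:tie} with $\varepsilon=1/4$. Let $2c_0$ be the lower bound on $\beta_\theta$ in Lemma \ref{lem:apriori}, and put
\[
\mathcal K=\{\theta\in\A_{K+1}(\F):\beta_\theta\ge c_0\}.
\]
W.h.p.\ $\mathcal K$ contains $\hat\theta$, and $\tau_\theta,\beta_\theta\le C$ on $\A_{K+1}(\F)$.

\textbf{Step 1: $\E_g\sup_{\mathcal K}(-\ell)=O_P(1)$.} Let $G''$ be an independent copy of $G$. Let $\F'$ be the objective built from $G'=\sqrt{1-1/n}\,G+G''/\sqrt n$, and put $Q(\theta)=e_\theta^TG''w/n$. Expanding the square gives, uniformly on $\mathcal K$,
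\[
\F'(\theta)\le\F(\theta)+\sqrt{1-1/n}\;Q(\theta)+O_P(1).
\]
At $\theta=\hat\theta$, this shows that $\inf\F'-\inf\F$ is bounded above in probability. The pair $(G,G')$ is exchangeable, so this difference is $O_P(1)$. The same display then gives $\sup_{\mathcal K}(-Q)=O_P(1)$. The variances of $Q$ are bounded on $\mathcal K$, so Gaussian concentration gives $\E_{G''}\sup_{\mathcal K}(-Q)=O_P(1)$.

By Eqn.~(\ref{eq:angle}), for $\theta,\theta'\in\mathcal K$ the standard deviation of $Q(\theta)-Q(\theta')$ is
\[
\|e_\theta w^T-e_{\theta'}w'^T\|_F/n\ge\|e_\theta\|\,\mathrm{dist}(w,\mathbb Rw')/n\ge c\|w-w'\|/\sqrt n .
\]
The claim follows from the Sudakov--Fernique inequality.

\textbf{Step 2: shifting the new row.} Condition on $(v,X,e,\theta^*)$. With probability at least $1/2$, the bounds above hold, $\E_g\sup_{\mathcal K}(-\ell)\le C$, and some $\tilde\theta\in\A_K(\F)$ has $\|\tilde\theta-v\|\ge d\sqrt n/2$. Work on this event. Since $\ell(\tilde\theta)$ has bounded variance, Gaussian concentration gives constants $C_1,c_1>0$ such that the set
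\[
\mathcal D=\{g:|\ell(\tilde\theta)|\le1,\ \inf\nolimits_{\mathcal K}\ell\ge-C_1\}
\]
has probability at least $c_1$.

Let $\mathcal V=\{\theta\in\mathcal K:\|\theta-v\|\le\delta\sqrt n\}$, where $\delta>0$ is a small constant. There is a unit vector $h\perp\tilde w$ with $\ip hw\ge\delta\sqrt n$ on $\mathcal V$. This is trivial if $\mathcal V$ is empty. Otherwise, normalize the component orthogonal to $\tilde w$ of one point of $\mathcal V$. By Eqn.~(\ref{eq:angle}), $\ip hw\ge\{c(d/2-\delta)-2\delta\}\sqrt n$ on $\mathcal V$, which suffices.

Choose a constant $L$ with $L\delta-C_1>\sqrt{2K+2}$. By the Cauchy--Schwarz inequality applied to the Gaussian likelihood ratio, $\PP(g\in\mathcal D+Lh)\ge c_1^2e^{-L^2}$. On this event, $\F+\ell^2/2$ is at most $\min\F+K+1/2$ at $\tilde\theta$, and it exceeds $\min\F+K+1$ on $\mathcal V$. So $\hat\theta^+\in\A_{K+1}(\F)\setminus\mathcal V$ and $\ell(\hat\theta^+)^2\le2K+1$.

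By Lemma \ref{lem:apriori} for $n+1$ observations, $\beta_{\hat\theta^+}\ge c_0$ there, except on an event of vanishing probability. Then $\hat\theta^+\in\mathcal K\setminus\mathcal V$, which means $\|\hat\theta^+-v\|>\delta\sqrt n$. None of the constants depends on $v$. $\blacksquare$

\subsection{Proof of Corollary \ref{cor:supp}}

Let $\theta,\theta'\in\A_K(\F)$ have supports that differ in $k$ indices. Their midpoint satisfies
\[
\min\F\le\F\Big(\frac{\theta+\theta'}2\Big)\le\min\F+K-\frac18\|X(\theta-\theta')\|^2+\frac{\lambda k}2 .
\]
By the proof of Lemma \ref{lem:apriori}, w.h.p.\ both supports have size at most $(1-2\delta)n$ for some $\delta>0$. So either $k\ge\delta n$, or part 1 of that lemma applies to $\theta-\theta'$ and gives $\|\theta-\theta'\|^2\le C(K+k)$. Take $\theta=\hat\theta$, $\theta'=\hat\theta^+$ and $K=\ell(\hat\theta)^2/2=O_P(1)$, and apply Theorems \ref{thm:sharp} and \ref{thm:one}. $\blacksquare$

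\begin{thebibliography}{99}
\bibitem{AT} J.~R.~L. de Almeida, D.~J. Thouless. Stability of the Sherrington--Kirkpatrick solution of a spin glass model. \emph{J. Phys. A} 11, 1978.
\bibitem{BM} M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. \emph{IEEE Trans. Inf. Theory} 58, 2012.
\bibitem{BMS} A. Bereyhi, R.~R. M\"uller, H. Schulz-Baldes. Statistical mechanics of MAP estimation: general replica ansatz. \emph{IEEE Trans. Inf. Theory} 65, 2019.
\bibitem{Bolt} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.
\bibitem{Breiman} L. Breiman. Heuristics of instability and stabilization in model selection. \emph{Ann. Statist.} 24, 1996.
\bibitem{Chat} S. Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem{DEZ} J. Ding, R. Eldan, A. Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Ann. Probab.} 43, 2015.
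\bibitem{ElK} N. El Karoui, D. Bean, P.~J. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci.} 110, 2013.
\bibitem{FanLi} J. Fan, R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96, 2001.
\bibitem{Gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.
\bibitem{KWT} Y. Kabashima, T. Wadayama, T. Tanaka. A typical reconstruction limit for compressed sensing based on $L_p$-norm minimization. \emph{J. Stat. Mech.} L09003, 2009.
\bibitem{LMW} P. Le Doussal, M. M\"uller, K.~J. Wiese. Equilibrium avalanches in spin glasses. \emph{Phys. Rev. B} 85, 2012.
\bibitem{PZ} Z. Pan, C. Zhang. Relaxed sparse eigenvalue conditions for sparse estimation via non-convex regularized regression. arXiv:1306.3343, 2013.
\bibitem{RFG} S. Rangan, A.~K. Fletcher, V.~K. Goyal. Asymptotic analysis of MAP estimation via the replica method and applications to compressed sensing. \emph{IEEE Trans. Inf. Theory} 58, 2012.
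\bibitem{SX} A. Sakata, Y. Xu. Approximate message passing for nonconvex sparse regularization with stability and asymptotic analysis. arXiv:1711.02795, 2017.
\bibitem{Stojnic} M. Stojnic. Lifting/lowering Hopfield models ground state energies. arXiv:1306.3975, 2013.
\bibitem{TOH} C. Thrampoulidis, S. Oymak, B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837, 2014.
\bibitem{Ton} F.~L. Toninelli. About the Almeida--Thouless transition line in the Sherrington--Kirkpatrick mean-field spin glass model. \emph{Europhys. Lett.} 60, 2002.
\bibitem{Vil} M. Vilucchio, Y. Dandi, M.~P. Rossignol, C. Gerbelot, F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003, 2025.
\bibitem{XCM} H. Xu, C. Caramanis, S. Mannor. Sparse algorithms are not stable: a no-free-lunch theorem. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 34, 2012.
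\bibitem{Zheng} L. Zheng, A. Maleki, H. Weng, X. Wang, T. Long. Does $\ell_p$-minimization outperform $\ell_1$-minimization? \emph{IEEE Trans. Inf. Theory} 63, 2017.
\end{thebibliography}
\end{document}
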